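\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\K}{\mathbb K}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{\textbf{How many neurons are saved by doing the logic in Softmax-free self-attention?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shin and Matzinger showed that a one-level transformer can evaluate an arbitrary table of two adjacent categories in its attention scores, instead of in its fully connected part. We ask how many ReLU neurons this can save, for $N$ categories and texts of length $M$. We keep their hand programmed model: one-hot categories and positions, no Softmax and no normalization.

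Without a causal mask, and for $M\ge 50N^5$, it saves none. For every table and any number of heads, the least width is exactly the width needed when self-attention only shifts the text by one position. More generally, in front of any fixed ReLU network, unmasked attention improves a nonnegative convex loss on uniformly random texts by a fraction $O(M^{-1/2})$ over the best shift. This rate is attained.

For one head and a generic table, the $M-1$ neurons of Shin and Matzinger are exactly optimal when $M\le N/6$, and the optimal width has order $\min(M,N)$ at all lengths. Additional heads can beat $M-1$. Finally, a causal mask with exponentially large weights lets two neurons compute every Boolean table, whereas for large $N$ and $M\ge 50N^5$ a generic real table still needs more than $N/2$.
\end{abstract}

\tableofcontents

\section{Introduction}
If a transformer does its logic in self-attention, can it get by with a smaller fully connected part? We study this question for the task of Shin and Matzinger \cite{SM}. A text $x=(x_1,\ldots,x_M)$ has entries in the set $[N]=\{1,\ldots,N\}$ of categories, where $M,N\ge2$. A real $N\times N$ table $q$ is fixed, and a one-level transformer has to output
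$$Y_i=q(x_{i-1},x_i),\qquad i=2,\ldots,M.$$
A small example shows the difficulty.

\medskip
{\footnotesize
Call the categories $+1$ and $-1$, and let $q(a,b)=ab$, the exclusive or. A bilinear attention score produces $x_jx_i$ at once. But it does so for every $j$, and the head returns a sum such as $x_i\sum_j g_jx_j$. We would like $g_j=1$ for $j=i-1$ and $g_j=0$ otherwise. This is not possible, because $g_j$ comes from the value of token $j$, which does not depend on $i$. A positional score does select $j=i-1$, but then the factor $x_i$ is lost. Adding the two scores only adds the two outputs. So either the product or the selection is left to the neurons.\par}
\medskip

Both options appear in \cite{SM}. Their third solution shifts the text by one position and spends $N$ neurons on the table. Their second solution stores the table in the scores and spends $M-1$ neurons on the selection. They prove no lower bound. Thus a better use of the scores, perhaps with many heads, might have reduced the number of neurons much further.

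We show how far this can go. Throughout, there is one attention layer, with no Softmax and no normalization. A table is \emph{generic} if its entries are algebraically independent over $\Q$. The Gaussian tables of \cite{SM} are generic with probability one.

Our main result concerns long texts without a causal mask. Fix any ReLU network as the fully connected part, and any nonnegative convex loss. On uniformly random texts, no attention layer improves on a plain shift by more than a fraction $O(M^{-1/2})$ of the loss (Theorem \ref{main}). The constant is polynomial in $N$ and in the size of the network. It does not depend on the table, the number of heads or the size of the weights. Since the bound is multiplicative, it also covers exact computation: for $M\ge50N^5$, attention to the categories does not save a single neuron, for any table (Corollary \ref{exact}).

On short texts the second solution of \cite{SM} is the best one. For one head and a generic table, the least width is exactly $M-1$ when $M\le N/6$. For any fixed number of heads it has order $\min(M,N)$ (Theorem \ref{short}). With many heads, the two solutions can be mixed into one with about $MN/(M+N)$ neurons (Theorem \ref{mix}). These results hold with or without a mask.

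On long texts the mask matters. Without it, almost every Boolean table needs $\Omega(N/\ln N)$ neurons. With it, two neurons suffice, but for fixed $N$ and a fixed number of heads the number of bits per weight must then grow linearly in $M$ (Theorem \ref{bits}). For generic real tables, large $N$ and $M\ge50N^5$, even the mask leaves more than $N/2$ neurons necessary (Theorem \ref{maskgeneric}).

Earlier work on the division of labor between the two parts is mostly constructive. Nichani, Lee and Bietti \cite{NLB} showed that a Softmax transformer can store facts either in attention or in the fully connected part, with a number of parameters optimal up to logarithms. Dugan et al.\ \cite{Dugan} construct fact-storing networks, among them one for two-hot inputs that is close to the third solution of \cite{SM}. Lower bounds for one layer have come from communication complexity \cite{SHT}, from VC dimension \cite{K,Strassen} and from rational degree \cite{Hsu}; see also \cite{RST} for attention-only models. They treat Softmax attention on tasks such as parity or composition, and they bound a size that includes the number of heads or the embedding dimension. Here these two resources are free, and the main theorem compares two architectures on every single table.

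The closest precedent for our method is Kozachinskiy's idea \cite{K,Strassen} of regarding a part of the input as the parameter of a hypothesis class. We combine it with the view of linear attention as writing weights \cite{SIS}. Attention to the categories fits a small number of parameters to the text at hand, and we show that its advantage over a shift is a generalization gap. To bound the gap we use sample compression \cite{LW}, in the form that Calafiore and Campi \cite{CC} derive from Helly's theorem, and the mutual information method of Russo and Zou \cite{RZ} and Xu and Raginsky \cite{XR}. For short texts we use transcendence degree, a classical tool of algebraic complexity \cite{BCS}.

Section \ref{solutions} gives the model and the constructions. Section \ref{long} treats long texts and Section \ref{shortsec} short texts.

\section{Hand programmed solutions and their widths}\label{solutions}
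We first fix the model. Token $j$ is encoded as $\vec X_j=(e_{x_j},e_j)\in\R^{N+M}$. A transformer with $h$ heads outputs $\Phi(z_i(x))$ at position $i$, where
\begin{equation}\label{model}
z_i(x)=B\vec X_i+\sum_{s=1}^h\sum_j\big(\vec X_j^tW_s\vec X_i\big)\,V_s\vec X_j\in\R^r .
\end{equation}
The key-query matrices $W_s$ and the $r\times(N+M)$ matrices $B,V_s$ are arbitrary. The transformer is \emph{unmasked} if $j$ runs over all positions, and \emph{masked} if it runs over $j\le i$. Sums over $j$ will always respect this convention. We treat both cases, since the matrix formula in \cite{SM} has no mask while the example worked out for its second solution has one.

The map $\Phi$ is the fully connected part. Its first linear map and bias have been absorbed into $B$ and the $V_s$. In \cite{SM} the value matrix then has the form $Bv$. Allowing any $V_s$ amounts to giving the tokens $r$ spare coordinates, which only strengthens the lower bounds. We say that the transformer has \emph{width} $r$ if
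$$\Phi(z)=c_0+\sum_{k=1}^r c_k\ReLU(z_k).$$
By rescaling we may take $c_1,\ldots,c_r\in\{0,1,-1\}$. In any case,
\begin{equation}\label{pattern}
\Phi(z)=c_0+\langle w,z\rangle\quad\text{for some } w\in\Omega:=\prod_{k=1}^r\{0,c_k\}\text{ depending on }z.
\end{equation}
The transformer \emph{computes} $q$ if $\Phi(z_i(x))=q(x_{i-1},x_i)$ for all $x$ and all $i\ge2$.

Split the query as $\vec X_i=(e_{x_i},0)+(0,e_i)$. Then \eqref{model} becomes
\begin{equation}\label{normal}
\boxed{z_i(x)=\sum_{j\ne i}\big[\alpha_j(x_j,x_i)+\beta_{ji}(x_j)\big]+\eta_i(x_i)}
\end{equation}
with
\begin{align*}
\alpha_j(a,b)&=\sum_s\big[(e_a,e_j)^tW_s(e_b,0)\big]V_s(e_a,e_j),\\
\beta_{ji}(a)&=\sum_s\big[(e_a,e_j)^tW_s(0,e_i)\big]V_s(e_a,e_j),
\end{align*}
and $\eta_i(b)=B(e_b,e_i)+\alpha_i(b,b)+\beta_{ii}(b)$. Note that $\alpha$ does not see the position of the query, and $\beta$ does not see its category.

Conversely, any $\R^r$-valued $\alpha,\beta,\eta$ in \eqref{normal} can be realized with $MNr$ heads. Put $B=0$ and $\beta_{ii}(b)=\eta_i(b)-\alpha_i(b,b)$. For each triple $(j_0,a,k)$, take a head with score $\one_{j=j_0}\big(\alpha_{j_0}(a,x_i)_k+\beta_{j_0i}(a)_k\big)$ and value $\one_{x_j=a}e_k$.

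Finally, a transformer that computes $q$ can be \emph{shortened} to any smaller length, with the same width and number of heads. Indeed, if we fix the last tokens of the text, their contribution to \eqref{model} is linear in $\vec X_i$ and can be absorbed into $B$.

\subsection{Shifting the text: $N$ neurons}
A \emph{shift transformer} has a single head, with score $\one_{j=i-1}$, and satisfies
$$z_i(x)=u_{x_{i-1}}+v_{x_i}$$
for some vectors $u_a,v_b\in\R^r$. All of its logic takes place in $\Phi$. Let $\rho(q)$ be the least width of a shift transformer computing $q$. This number does not depend on $M$ or on the mask.

Put $K=\max|q(a,b)|$. The third solution of \cite{SM}, adjusted to allow negative entries, is
$$z_i(x)_k=q(x_{i-1},k)+K-2K\,\one_{k\ne x_i},\qquad k=1,\ldots,N,$$
followed by
\begin{equation}\label{readout}
\Phi(z)=-K+\sum_k\ReLU(z_k).
\end{equation}
Hence $\rho(q)\le N$.

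In the other direction, by \eqref{pattern} the outputs of a shift transformer of width $r$ lie in the $\Q$-span of $c_0$ and the coordinates of the vectors $u_a+v_1$ and $v_b-v_1$. For generic $q$ this forces $N^2\le(2N-1)r+1$, so that
\begin{equation}\label{rho}
N/2<\rho(q)\le N\qquad\text{for generic $q$ and $N\ge3$.}
\end{equation}

Boolean tables are nearly as costly. By Sauer's lemma, $t$ linear forms on $\R^d$ have at most $(t+1)^d$ positivity patterns. Fix $c_1,\ldots,c_r$ and regard $(u,v,c_0)$ as a point of $\R^{2rN+1}$. Apply the lemma first to the $rN^2$ preactivations, and then, for each activation pattern, to the $N^2$ outputs. For $1\le r\le N$ we obtain at most $2^{O(rN\ln N)}$ tables with entries in $\{0,1\}$. Thus, for an absolute constant $c>0$,
\begin{equation}\label{boolean}
\rho(q)\ge cN/\ln N\qquad\text{for all but a fraction $o(1)$ of Boolean tables.}
\end{equation}

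\subsection{Storing the table in the scores: $M-1$ neurons}\label{scores}
The second solution of \cite{SM} has one head, with score $q(x_j,x_i)$ and with the position as value. After idle coordinates are discarded, it can be written as
$$z_i(x)_k=q(x_k,x_i)+K-2K\,\one_{k\ne i-1},\qquad k=1,\ldots,M-1,$$
followed by \eqref{readout}. A mask deletes the first term for $k>i$, which does not change the output.

\subsection{Mixing the two solutions}
The first construction above has one neuron per category, and the second has one per position. They are the extreme cases of a single construction.

\begin{theorem}\label{mix}
Put $m=M-1$. If the number of heads is unrestricted, then every table can be computed, with or without a mask, at width
$$r=\left\lceil\frac{mN}{m+N-1}\right\rceil .$$
\end{theorem}

Consider the complete bipartite graph between the positions $i\in\{2,\ldots,M\}$ and the categories $b\in[N]$. By the theorem of Nash-Williams \cite{NW}, the edges of a graph can be split into $r$ forests if every set of $t\ge1$ vertices spans at most $r(t-1)$ edges. This applies here, because $st/(s+t-1)$ is nondecreasing in $s,t\ge1$.

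On a forest, any numbers prescribed on the edges can be written as sums of numbers attached to the two endpoints: work outward from a root of each tree. So for every $j$, $a$ and $k$ we can arrange that
$$\alpha_j(a,b)_k+\beta_{ji}(a)_k=\one_{j=i-1}\,q(a,b)\qquad\text{for all edges $(i,b)$ of forest $k$.}$$
Enlarge $K$ so that it bounds, in absolute value, every coordinate of the sum in \eqref{normal}. Put $\eta_i(b)_k=K$ if $(i,b)$ is in forest $k$, and $\eta_i(b)_k=-K$ otherwise. At position $i$, only the neuron whose forest contains $(i,x_i)$ can be positive, and its value is $q(x_{i-1},x_i)+K$. Now \eqref{readout} gives the required output.\qed

\medskip
{\footnotesize
For example, take $N=M=4$. The two solutions above have widths $4$ and $3$. In the array
$$\begin{array}{c|cccc}
&b=1&b=2&b=3&b=4\\\hline
i=2&1&1&2&2\\
i=3&2&1&1&2\\
i=4&2&2&1&1
\end{array}$$
the edges marked $1$ form a path, and so do the edges marked $2$. Hence two neurons suffice. In general the width in Theorem \ref{mix} is below $M-1$ exactly when $(M-2)^2\ge N$.\par}

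\section{Lower bounds for long texts}\label{long}
Let $M\ge3$, and let $\ell(y;a,b)\ge0$ be the loss for output $y$ on the pair $(a,b)$, for instance $(y-q(a,b))^2$. The output may be a vector. For a uniformly random text, put
$$L=\frac1{M-1}\sum_{i=2}^M E\,\ell\big(\Phi(z_i(x));x_{i-1},x_i\big).$$
We compare $L$ with the best loss of a shift transformer that has the \emph{same} $\Phi$:
$$L^*=\inf_{u,v}\frac1{N^2}\sum_{a,b}\ell\big(\Phi(u_a+v_b);a,b\big).$$

All cases begin with the same reduction. Let $P$ be the set of even positions, or the set of odd positions, in $\{2,\ldots,M\}$. Its size $n$ satisfies $M/4\le n\le M/2$. Write $\xi_i=x_{i-1}$ for $i\in P$, and fix all other tokens. The $\xi_i$ are independent and uniform.

Replace token $i\in P$ by the category $b$. This changes no entry of $\xi$, and by \eqref{normal} the vector at position $i$ becomes
\begin{equation}\label{split}
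F^{(i)}_b(\xi)+G_i(\xi)+H_{i,b},\qquad F^{(i)}_b(\xi)=\sum_{k\in P}\alpha_{k-1}(\xi_k,b).
\end{equation}
With a mask, the last sum is restricted to $k\le i$. The term $G_i$ collects the $\beta$'s and does not depend on $b$. The term $H_{i,b}$ collects $\eta_i(b)$ and the $\alpha$'s of the fixed tokens, and does not depend on $\xi$. We regard $F^{(i)}=(F^{(i)}_b)_{b\in[N]}$ as a point of $\R^{rN}$.

Let $\ell_i(\xi)$ be the loss at position $i$, averaged over $b$. To bound $L$ from below, it is enough to bound $\frac1n\sum_{i\in P}E\,\ell_i(\xi)$ for both sets $P$ and all choices of the fixed tokens. For $f\in\R^{rN}$, define
$$g_i(f,a)=\inf_{u\in\R^r}\frac1N\sum_b\ell\big(\Phi(u+f_b+H_{i,b});a,b\big).$$
Then
\begin{equation}\label{two}
\ell_i(\xi)\ge g_i\big(F^{(i)}(\xi),\xi_i\big),\qquad\text{and}\qquad\frac1N\sum_a g_i(f,a)\ge L^*\ \text{ for every }f.
\end{equation}
For the first inequality take $u=G_i(\xi)$. For the second take $v_b=f_b+H_{i,b}$ in the definition of $L^*$. So the transformer can beat $L^*$ only through the dependence of $F^{(i)}$ on $\xi_i$. The next lemma measures this by mutual information. Entropies $\Ent$ and mutual informations $I$ use natural logarithms.

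\begin{lemma}\label{info}
For $i\in P$, let $Z_i$ be a random variable with finitely many values, and let $g_i\ge0$ be any function with $\frac1N\sum_ag_i(f,a)\ge\lambda\ge0$ for all $f$. If $\sum_i I(Z_i;\xi_i)\le\Lambda$, then
$$\frac1n\sum_{i\in P}E\,g_i(Z_i,\xi_i)\ge\Big(1-\sqrt{2N\Lambda/n}\Big)\lambda .$$
\end{lemma}

To see this, let $\pi$ be the law of $\xi_i$ given $Z_i=f$, and put $\mu=N\min_a\pi_a\le1$. The conditional expectation of $g_i$ is at least $\mu\lambda$. The function $\phi(t)=t\ln t-t+1$ is nonnegative, and it is at least $(1-t)^2/2$ on $[0,1]$. Therefore
$$\sum_a\pi_a\ln(N\pi_a)=\frac1N\sum_a\phi(N\pi_a)\ge\frac{(1-\mu)^2}{2N}.$$
The left side averages over $f$ to $I(Z_i;\xi_i)$. Averaging also over $i$ and applying the Cauchy--Schwarz inequality proves the lemma.\qed

\subsection{The case without a mask}
\begin{theorem}\label{main}
Let $\Phi$ be a ReLU network of any depth, with $r\ge1$ inputs and $S$ neurons. Let $\ell\ge0$ be convex in $y$. Then every unmasked transformer on texts of length $M\ge3$, with any number of heads and any real weights, satisfies
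$$\boxed{L\ge(1-\delta)L^*,\qquad\delta=3N\sqrt{\frac{r\,\big(SN+2\ln(MN)\big)}{M}}.}$$
\end{theorem}

We may assume $L^*>0$. Without a mask, $F^{(i)}=F$ is the same point for all $i$. We cannot apply Lemma \ref{info} to $F$ itself, because a real vector can encode the whole text. We will replace it by a point $\hat F$ that serves every position almost as well and takes few values.

Put $\bar g_i=\min(g_i,NL^*)$. We still have $\frac1N\sum_a\bar g_i(f,a)\ge L^*$, since a single truncated term already contributes $L^*$.

\medskip
\emph{Sorting the texts into types.} The inputs on which the $S$ neurons have a given activation pattern form a convex set, and $\Phi$ is affine on it. This follows by induction over the neurons. Define the \emph{type} $\tau_i(\xi)$ to consist of
\begin{itemize}
\item the position $i$ and the category $\xi_i$;
\item the $N$ activation patterns at the points \eqref{split}, for $b\in[N]$;
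\item the level $\sigma=\big\lceil M\min(\ell_i(\xi),NL^*)/L^*\big\rceil\in\{0,\ldots,MN\}$.
\end{itemize}
The number $T$ of types is at most $nN2^{SN}(MN+1)$, so $T+1\le(MN)^22^{SN}$. For a type $\tau$ with position $i$, let
$$C_\tau=\operatorname{conv}\{F(\xi'):\tau_i(\xi')=\tau\}\subset\R^{rN}.$$
We claim that
\begin{equation}\label{hull}
\bar g_i(f,\xi_i)\le\ell_i(\xi)+L^*/M\qquad\text{for every }f\in C_{\tau_i(\xi)}.
\end{equation}
It is enough to show $\bar g_i(f,\xi_i)\le\sigma L^*/M$. If $\sigma=MN$, this is the truncation. Otherwise every $\xi'$ of this type has $\ell_i(\xi')\le\sigma L^*/M$. Write $f$ as a convex combination of the points $F(\xi')$, and let $u$ be the same combination of the vectors $G_i(\xi')$. For each $b$, the point $u+f_b+H_{i,b}$ is then a convex combination of points with one common activation pattern. There $\Phi$ is affine, and $\ell$ is convex. So $g_i(f,\xi_i)$ is at most the same combination of the numbers $\ell_i(\xi')$, which proves \eqref{hull}.

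\medskip
\emph{Choosing a point with few possible values.} The intersection $\bigcap_{i\in P}C_{\tau_i(\xi)}$ is compact and convex, and it contains $F(\xi)$. Let $\hat F(\xi)$ be its unique point of least Euclidean norm.

Helly's theorem says that a finite family of convex sets in $\R^D$ with empty intersection has a subfamily of at most $D+1$ sets with empty intersection. If $\hat F(\xi)\ne0$, apply it to the sets $C_{\tau_i(\xi)}$ together with the open ball of radius $\|\hat F(\xi)\|$ about the origin. The subfamily must include the ball. Hence $\hat F(\xi)$ is already the point of least norm in the intersection of at most $rN$ of the sets $C_\tau$. The value $0$ corresponds to the empty subfamily.

It follows that $\hat F$ takes at most $(T+1)^{rN}$ values. Since the $\xi_i$ are independent,
$$\sum_{i\in P}I(\hat F;\xi_i)\le I(\hat F;\xi)\le\Ent(\hat F)\le\Lambda:=rN\big(SN+2\ln(MN)\big).$$
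Now \eqref{hull} with $f=\hat F(\xi)$ and Lemma \ref{info} give
$$\frac1n\sum_{i\in P}E\,\ell_i(\xi)\ge\Big(1-\sqrt{8N\Lambda/M}-\frac1M\Big)L^*.$$
We have $MN\Lambda\ge24\ln6>36$, so $1/M\le\frac16\sqrt{N\Lambda/M}$. As $\sqrt8+\frac16<3$, the theorem follows.\qed

\subsubsection{Proving that not one neuron is saved}
\begin{corollary}\label{exact}
Consider unmasked transformers with any number of heads.
\begin{enumerate}
\item[(a)] Let $\Phi$ be as in Theorem \ref{main}, with real output, and suppose $\delta<1$. Let $J(a,b)$ be intervals. If $\Phi(z_i(x))\in J(x_{i-1},x_i)$ for all $x$ and $i\ge2$, then some shift transformer with the same $\Phi$ has this property too.
\item[(b)] If $M\ge50N^5$, then for every table $q$ the least width needed to compute $q$ is exactly $\rho(q)$.
\end{enumerate}
\end{corollary}

Part (a) includes exact computation, computation up to a given error, and classification by sign. To prove it, shrink the intervals to compact ones, which is possible because there are finitely many texts. Let $\ell(y;a,b)$ be the distance from $y$ to $J(a,b)$. Then $L=0$, so $L^*=0$ by Theorem \ref{main}. The tables $(\Phi(u_a+v_b))_{a,b}$ form a finite union of affine images of closed polyhedra, hence a closed set. This set is at distance zero from the compact box $\prod J(a,b)$, so it meets the box.

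For (b), suppose that $q$ is computed at a width $r<\rho(q)\le N$. Then $q$ is not constant, so $r\ge1$. With $S=r$ we get $\delta^2\le9N^3(N^2+2\ln(MN))/M$. This bound decreases in $M$. At $M=50N^5$ it equals $\frac9{50}\big(1+2N^{-2}\ln(50N^6)\big)$, which decreases in $N$ and is below $0.91$ at $N=2$. Part (a) now gives $\rho(q)\le r$, a contradiction.\qed

\medskip
In particular, \eqref{rho} and \eqref{boolean} are lower bounds for all unmasked transformers once $M\ge50N^5$.

\subsubsection{Proving that the rate $M^{-1/2}$ is attained}
We return to the exclusive or. Take categories $\pm1$, the loss $|y-ab|$, and $r=1$. Let $\Phi(z)=\ReLU(z+1)-\ReLU(z-1)-1$, which clips $z$ to $[-1,1]$.

Since $\Phi$ is monotone, a shift transformer orders the two outputs of each row in the same way. The targets of the two rows are ordered in opposite ways. So one row has total loss at least $2$, and $L^*\ge1/2$.

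Now let $M\ge4$ be even, and take
$$z_i(x)=(1+x_i)\sum_{j\ne i}x_j-x_{i-1},$$
which has the form \eqref{normal}. If $x_i=-1$, the output is correct. If $x_i=1$, then $z_i=2t+x_{i-1}$, where $t$ is the sum of the other $M-2$ tokens. The output is correct when $t=0$. Otherwise it is the sign of $t$, with expected loss $1$. Since $\Pr(t=0)\ge1/\sqrt{2M}$,
$$L=\tfrac12\big(1-\Pr(t=0)\big)\le\Big(1-\frac1{\sqrt{2M}}\Big)L^*.$$
Thus the exponent of $M$ in Theorem \ref{main} cannot be improved.

\subsection{The case with a mask}
With a mask, Corollary \ref{exact} is false.

\begin{theorem}\label{bits}
Consider masked transformers on texts of length $M\ge3$.
\begin{enumerate}
\item[(a)] Every table with entries in $\{0,1\}$ is computed with two heads, width two, and integer weights of absolute value at most $2^M$.
\item[(b)] Suppose that there are $h\ge1$ heads, and that all entries of the $W_s$ and $V_s$ are integer multiples of $2^{-d}$ of absolute value at most $2^d$. Then for every map $\Phi$ on $\R^r$ and every loss $\ell\ge0$,
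$$L\ge\bigg(1-3N\sqrt{\frac{r\ln(5hM\,16^d)}{M}}\bigg)L^*.$$
In particular, computing $q$ at a width $r<\rho(q)$ requires $\ln(5hM\,16^d)\ge M/(9rN^2)$.
\end{enumerate}
\end{theorem}

For (a), put $A=2q-1$. The first head has score $A(x_j,x_i)$ and value $2^j$. The second has score $2^i\one_{j=i}$ and value $-A(x_j,x_j)$, so it removes the term $j=i$. Together they produce
$$y=\sum_{j<i}2^jA(x_j,x_i).$$
The last term outweighs all the others by at least $2$. Hence $y\ge2$ if $q(x_{i-1},x_i)=1$, and $y\le-2$ otherwise. The output is $\ReLU(y)-\ReLU(y-1)$. (Geometric weights are used in a similar way in \cite{K}, to recognize palindromes.)

For (b), the points $F^{(i)}$ are now the partial sums of independent terms, and the last term is a function of $\xi_i$. With the empty sum equal to $0$, this gives
\begin{equation}\label{telescope}
I(F^{(i)};\xi_i)=\Ent(F^{(i)})-\Ent(F^{(i-2)}).
\end{equation}
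So the sum of these informations is the entropy of the last partial sum. Each of its $rN$ coordinates is a multiple of $4^{-d}$ of absolute value at most $2hM4^d$. We may therefore take $\Lambda=rN\ln(5hM\,16^d)$, and the bound follows from \eqref{two} and Lemma \ref{info}. For the last assertion use the loss $\one_{y\ne q(a,b)}$, for which $L=0$ and $L^*\ge N^{-2}$.\qed

\subsubsection{Proving that generic tables stay hard}
The construction in (a) removes the unwanted terms by rounding. For generic real tables no such saving is possible, however large the weights are.

\begin{theorem}\label{maskgeneric}
Let $N$ be larger than an absolute constant, let $M\ge50N^5$, and let $q$ be generic. Every masked transformer computing $q$, with any number of heads and any real weights, has width greater than $N/2$.
\end{theorem}

Suppose $r\le N/2$. Shorten the transformer to $M=50N^5$, and take $c_1,\ldots,c_r\in\{0,\pm1\}$. We will move the computation to a finite field, where entropies are bounded.

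Freeze the vectors $w$ of \eqref{pattern} for all texts and positions. The statement that $q$ is computed becomes a linear system $\mathcal A\theta=\mathcal Bq$ in the unknowns $\theta=(c_0,\alpha,\beta,\eta)$. There are $\nu=N^{O(1)}$ unknowns, and $\mathcal A,\mathcal B$ have entries in $\{0,\pm1\}$.

If a rational vector $y$ satisfies $y^t\mathcal A=0$, then $y^t\mathcal Bq=0$, and so $y^t\mathcal B=0$ because $q$ is generic. Hence the system stays solvable when $q$ is replaced by any integer table. Let $\Delta$ be a nonzero minor of $\mathcal A$ of maximal order, so that $|\Delta|\le\nu^\nu$. By Cramer's rule, there is a solution for which $\Delta\theta$ is integral.

The number $\Delta$ has at most $\nu\log_2\nu$ prime factors. For large $N$, the prime number theorem thus provides a prime $p$ not dividing $\Delta$ with $2^{2N^2}<p<2^{2N^2+1}$. Then the system is solvable over $\mathbb F_p$ for \emph{every} table $t\in\mathbb F_p^{N\times N}$.

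Fix such a table and a solution, and let $P$ be the set of even positions. The identities \eqref{split} and \eqref{telescope} remain valid over $\mathbb F_p$. Put $g_i(f,a)=0$ if there are $u\in\mathbb F_p^r$ and $w_1,\ldots,w_N\in\Omega$ with
$$t(a,b)=c_0+\langle w_b,u+f_b+H_{i,b}\rangle\qquad\text{for all }b,$$
and put $g_i(f,a)=1$ otherwise. The linear system implies that $g_i(F^{(i)},\xi_i)$ is always $0$.

By \eqref{telescope} we may take $\Lambda=rN\ln p\le N^4$, and then $2N\Lambda<n$. So Lemma \ref{info} with $\lambda=1/N$ would give a contradiction, unless some $i$ and $f$ have $g_i(f,a)=0$ for all $a$. Consequently every table over $\mathbb F_p$ has the form
$$t(a,b)=c_0+\langle w_{ab},u_a+v_b\rangle,\qquad w_{ab}\in\Omega,$$
where we may assume $v_1=0$. Counting these tables gives
$$p^{N^2}\le p^{(2N-1)r+1}\,2^{rN^2}\le p^{N^2-N/2+1}\,2^{N^3/2}.$$
But $p^{N/2-1}>2^{N^3-2N^2}\ge2^{N^3/2}$ for $N\ge4$, a contradiction.\qed

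\section{Lower bounds for short texts}\label{shortsec}
By \eqref{rho}, the solution of Subsection \ref{scores} beats every shift transformer on a generic table when $N\ge3$ and $M-1\le N/2$. We now show how close it is to optimal.

\begin{theorem}\label{short}
Let a transformer of width $r$, masked or not, compute a generic table.
\begin{enumerate}
\item[(a)] With one head, $r\ge\min(M,\lfloor N/6\rfloor)-1$. So for $M\le N/6$ the least width with one head is exactly $M-1$.
\item[(b)] With $h\ge1$ heads, $r\ge\frac45\big(\min(M,\lfloor N/(10h)\rfloor)-1\big)$.
\item[(c)] With any number of heads, $r\ge(M-1)-3(M-1)^3/N$.
\end{enumerate}
\end{theorem}

By Theorem \ref{mix}, the exact value in (a) does not extend to an unrestricted number of heads once $(M-2)^2\ge N$.

The three parts rest on one observation. Put $m=M-1$. Choose categories $b,a_1,\ldots,a_m$, and consider the texts
$$x^{(i)}=(a_1,\ldots,a_{i-1},b,\ldots,b),\qquad i=2,\ldots,M.$$
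Suppose that we have written
\begin{equation}\label{prefix}
z_i(x^{(i)})=\gamma_i+\sum_{j<i}y_j,\qquad\gamma_i,y_j\in\R^r.
\end{equation}
Let $\K\subset\R$ be a field containing $c_1,\ldots,c_r$. Call an index $j$ \emph{free} if $q(a_j,b)$ lies outside the $\K$-span of the following numbers: $c_0$, the coordinates of all $\gamma_i$, and, for $k\ne j$, the number $q(a_k,b)$ and the coordinates of $y_k$.

\begin{lemma}\label{free}
There are at most $r$ free indices.
\end{lemma}

For a free $j$, choose a $\K$-linear map $\theta_j:\R\to\K$ that vanishes on this span and sends $q(a_j,b)$ to $1$. By \eqref{pattern}, there are $w_i\in\K^r$ with
$$q(a_{i-1},b)=c_0+\Big\langle w_i,\gamma_i+\sum_{k<i}y_k\Big\rangle.$$
Apply $\theta_j$, acting on vectors coordinate by coordinate. For $i>j$ we obtain $\langle w_i,\theta_j(y_j)\rangle=\one_{i=j+1}$. So the matrix $\big(\langle w_{k+1},\theta_j(y_j)\rangle\big)$, indexed by free $k$ and $j$, is triangular with ones on the diagonal. Its rank is at most $r$, which proves the lemma.\qed

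\subsection{The case of one head}
By shortening we may assume $2\le M\le N/6$. Suppose $r\le M-2$. Let $A$ be the $N\times N$ block of $W_1$ that pairs categories with categories. Let $\K$ be the field generated by all weights except the off-diagonal entries of $A$. The number of generators is at most
\begin{equation}\label{generators}
(2MN+M^2)+N+2r(N+M)+(r+1)\le4MN+3M^2\le\tfrac92MN.
\end{equation}
Since $N^2\ge6MN$, at least $MN$ entries of $q$ are algebraically independent over $\K$. Some column $b$ contains $m$ of them, say $q(a_1,b),\ldots,q(a_m,b)$.

Now \eqref{prefix} holds with $\gamma_i\in\K^r$ and $y_j=A(a_j,b)\,V_1(e_{a_j},e_j)$. The output at position $2$ of the text $(a,b,\ldots,b)$ shows that
\begin{equation}\label{line}
q(a,b)\in\K+\K\,A(a,b)\qquad\text{for every }a.
\end{equation}
As $q(a_k,b)\notin\K$, it follows that $A(a_k,b)\in\K+\K\,q(a_k,b)$. So the span in the definition of a free index $j$ lies in $\K+\sum_{k\ne j}\K\,q(a_k,b)$. All $m$ indices are therefore free, contrary to Lemma \ref{free}. This proves (a).\qed

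\subsection{The case of $h$ heads}
We may assume $2\le M\le N/(10h)$ and $r\le M-2$. Define $\K$ as before, leaving out the off-diagonal entries of the category blocks $A_1,\ldots,A_h$. By \eqref{generators} it has at most $\frac92hMN<N^2/2$ generators. So some column $b$ contains at least $N/2$ entries that are algebraically independent over $\K$. Choose $a_1,\ldots,a_m$ independently and uniformly among their rows.

Now \eqref{prefix} holds with $\gamma_i\in\K^r$ and $y_j=\sum_sA_s(a_j,b)V_s(e_{a_j},e_j)$. As in \eqref{line}, we have $q(a,b)\in\K+\sum_s\K\,A_s(a,b)$. Hence $j$ is free unless
$$q(a_j,b)\in\K+\sum_{k\ne j}\sum_s\K\,A_s(a_k,b).$$
This space does not depend on $a_j$, and it contains at most $hm$ of the independent entries. So $j$ fails to be free with probability at most $2hm/N\le1/5$. Some choice has at least $\frac45m$ free indices, which proves (b).\qed

\subsection{The case of any number of heads}
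Take $c_1,\ldots,c_r\in\{0,\pm1\}$ and $\K=\Q$. Choose $a_1,\ldots,a_m$ independently and uniformly in $[N]$. By \eqref{normal}, for each $b$ equation \eqref{prefix} holds with
$$y_j=\alpha_j(a_j,b),\qquad\gamma_i=\sum_{j<i}\beta_{ji}(a_j)+\eta_i'(b).$$
Here $\eta_i'(b)$ collects the contributions of the positions $j\ge i$, and is not random.

Let $U_j$ be the $\Q$-span, taken over all $b$, of $c_0$, the coordinates of all $\eta'_i(b)$, and, for $k\ne j$, the numbers $q(a_k,b)$ and the coordinates of $\alpha_k(a_k,b)$. It does not depend on $a_j$, and $\dim U_j\le mN(2r+1)$. Let $\Gamma$ be the span of the coordinates of the $m$ vectors $\sum_{k<i}\beta_{ki}(a_k)$, so that $\dim\Gamma\le mr$.

Let $R_a$ be the span of row $a$ of $q$. These spaces form a direct sum, so $\sum_a\dim(R_a\cap U_j)\le\dim U_j$. The number of columns $b$ for which $j$ is not free is at most
$$\dim\big(R_{a_j}\cap(U_j+\Gamma)\big)\le\dim(R_{a_j}\cap U_j)+mr,$$
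and the expectation of the right side is at most $m(3r+1)$.

Thus, for some $a_1,\ldots,a_m$ and some $b$, at most $m^2(3r+1)/N$ indices are not free. If $r\ge m$ there is nothing to prove. Otherwise $3r+1\le3m$, and Lemma \ref{free} gives (c).\qed

\section{Conclusion}
In the hand programmed model of \cite{SM}, the length of the text decides whether logic in self-attention pays. For one head, a generic table and $M\le N/6$, storing the table in the scores is exactly optimal. For $M\ge50N^5$ and no mask, a shift is exactly optimal for every table, against any number of heads.

Two gaps remain. We do not know the smallest length from which Corollary \ref{exact}(b) holds; our bounds place it between order $N$ and order $N^5$. And for generic tables with an unrestricted number of heads, we have not determined the order of the width for lengths between about $\sqrt N$ and $N^5$.

Our lower bounds on the width do not cover Softmax, or the normalization layer used in the experiments of \cite{SM}. Normalization can in fact change the answer. Scale the head of their second solution by $\varepsilon$ and add the skip connection. The resulting vector $z\in\R^{N+M}$ has $\|z\|^2=2+2\varepsilon q(x_{i-1},x_i)+O(\varepsilon^2)$, and the first $N$ coordinates of $z/\|z\|$ add up to $1/\|z\|$. An affine function of $z/\|z\|$ therefore gives the table up to an error $O(\varepsilon)$, with no neuron at all.

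\end{document}
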